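\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ie}{I^{ext}}
\newcommand{\dOS}{d(\Omega,\cS)}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Finitely many raster plots in the BMS model of spiking neurons\\[1ex]
\large A short proof of generic periodicity under constant input.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Cessac's theorem on the BMS model, a finite network of discrete time leaky integrate and fire neurons with reset to zero and constant external currents. The theorem says that, for generic weights and currents, the $\omega$-limit set avoids the firing threshold, consists of finitely many stable periodic orbits, and is coded one to one by spikes. By induction on the number of neurons we show that, for \emph{all} weights and currents, the initial conditions in the compact phase space produce only finitely many raster plots. The theorem follows, and its exceptional parameters lie on countably many explicit hyperplanes.
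\end{abstract}

\bigskip

The state of an integrate and fire network is a vector of real numbers, the membrane potentials. What an observer records is a binary array, the raster plot, which tells which neuron fires when. A spike erases the potential of the neuron that emits it, whereas a silent neuron keeps a trace of all the input it has received since its last spike. The long term behaviour of the network thus depends on how long a silence can last before it is broken.

Cessac \cite{C} studied this behaviour for the discrete time model of Soula, Beslon and Mazet \cite{SBM}, known as the BMS model. His main result concerns the $\omega$-limit set $\Omega$ and its distance $\dOS$ to the firing threshold. It has three parts (theorem numbers are those of the arXiv version).

\begin{itemize}
\item If $\dOS>0$, there is a finite Markov partition and $\Omega$ consists of finitely many stable periodic orbits, whose basins partition the phase space \cite[Th.~1 and 6]{C}.
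\item The weights and currents for which $\dOS=0$ are non generic, both in measure and in category \cite[Th.~3]{C}.
\item Generically, the points of $\Omega$ correspond one to one to the legal bi-infinite spiking sequences \cite[Th.~5]{C}.
\end{itemize}

The difficult part is the second one. In \cite{C} it is split into two cases. A neuron that hits the threshold at bounded intervals imposes a linear relation on the parameters. A neuron that approaches the threshold without firing produces a ``ghost orbit''. Ghost orbits are removed by successive perturbations, each of which may make a neuron fire and so reorganize the whole dynamics.

Later work has dealt with other systems. The periodicity and coding statements are carried over to conductance based synapses in \cite{CV}, which refers to \cite{C} for their proof. For general piecewise contractions, an attractor at positive distance from the discontinuities is a finite union of periodic orbits \cite{CGMU}. Generic periodicity is known for classes of maps of the interval \cite{B,NPR}, of the plane \cite{BD}, and of any dimension \cite{JL,GP}. Jain and Liverani \cite{JL} perturb the map among piecewise smooth contractions. Gaiv\~ao and Pires \cite{GP} combine a subexponential bound on the number of itineraries with a transversality estimate. Both genericity theorems assume injective branches, which the reset rules out.

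Our proof rests on one observation: \emph{until a neuron fires for the first time, the others behave as if it were absent}. By induction on the size of the network, they send it one of finitely many eventually periodic currents. Under such a current it fires within a bounded time or never. It follows that every network has finitely many raster plots, whether or not it has ghost orbits, and all three statements can be read off from this. No perturbation and no entropy estimate is needed.

Several ingredients are borrowed. The collapse of trajectories by the reset, once firing times are bounded, is the mechanism of \cite[Th.~2]{C}, where the bound is a hypothesis. Reading a threshold hit as a hyperplane is the first case of \cite[Th.~3]{C}. Global orbits come from \cite{CFLM}, through \cite{C}. The plan of first obtaining eventually periodic itineraries and then discarding countably many relations is used on the interval in \cite{NPR}. What we add is the induction and its conclusion for all parameters, for which we know no earlier source. No result of these papers is used in our proofs.

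Sections \ref{SContext} and \ref{SPrel} contain the definitions and two formulas. Section \ref{SAsym} proves the finiteness theorem and the first two statements, and section \ref{SCoding} proves the third. Section \ref{SDisc} gathers complements on which the main proof does not depend.

\section{General context.}\label{SContext}

\subsection{The model.}

Throughout, the threshold $\theta>0$ and the leak rate $\gamma\in[0,1)$ are fixed, with the convention $\gamma^0=1$. A network of $N$ neurons is given by its parameters $(W,\Ie)\in\R^{N^2+N}$, namely the synaptic weights $W_{ij}$ and the constant external currents $\Ie_i$. A \emph{spiking pattern} is a vector $\eta\in\{0,1\}^N$. It defines currents $I_i(\eta)$ and an affine map $F_\eta$ of $\R^N$:
\begin{equation}\label{Feta}
I_i(\eta)=\sum_{j=1}^N W_{ij}\eta_j+\Ie_i,
\qquad
F_{\eta,i}(V)=\gamma(1-\eta_i)V_i+I_i(\eta).
\end{equation}
Put $Z(x)=1$ for $x\ge\theta$ and $Z(x)=0$ for $x<\theta$. The pattern of a point $V$ is $(Z(V_i))_{i=1}^N$, and the trajectory of $V=V(0)$ is given by
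\begin{equation}\label{Dyn}
V(t+1)=F(V(t)):=F_{\eta(t)}(V(t)),
\qquad \eta_i(t)=Z(V_i(t)).
\end{equation}
Neuron $i$ \emph{fires} at time $t$ if $\eta_i(t)=1$. The sequence $(\eta(t))_{t\ge0}$ is the \emph{raster plot} of $V$.

\subsection{Phase space and $\omega$-limit set.}

Call a compact interval $J$ \emph{admissible} if it contains $0$ and all the numbers $I_i(\eta)/(1-\gamma)$. The smallest one is the interval $[V_{min},V_{max}]$ of \cite{C}. We fix an admissible $J$, of length $L$, and equip the phase space $\cM=J^N$ with the maximum norm. For $V\in\cM$, the number $F_{\eta,i}(V)$ is a convex combination of $(1-\eta_i)V_i$ and $I_i(\eta)/(1-\gamma)$. So every $F_\eta$ maps $\cM$ into itself.

Let $\omega(V)$ be the set of limits of subsequences of $(V(t))_{t\geq 0}$. As in \cite{C}, put
\[
\Omega=\bigcup_{V\in\cM}\omega(V),\qquad
\cS=\{V\in\cM : V_i=\theta \text{ for some } i\},
\]
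\[
\dOS=\inf_{V\in\Omega}\ \inf_{t\ge0}\ \min_i|V_i(t)-\theta|.
\]
A partition of $\cM$ is \emph{Markov} if the pattern is constant on each element and $F$ maps each element into a single element. Every iterate of $F$ then has the latter property too. A set of parameters is \emph{non generic} if it has zero Lebesgue measure and is contained in a countable union of closed sets with empty interior.

\section{Preliminary results.}\label{SPrel}

\subsection{Contraction and reset.}

Let two sequences satisfy $V(k+1)=F_{\eta(k)}(V(k))$ and $V'(k+1)=F_{\eta(k)}(V'(k))$ for $s\le k<t$, with the same, arbitrary, patterns $\eta(k)$. The currents cancel in the difference, so
\begin{equation}\label{Diff}
V_i(t)-V_i'(t)=\gamma^{t-s}\Big[\prod_{k=s}^{t-1}(1-\eta_i(k))\Big]\big(V_i(s)-V_i'(s)\big).
\end{equation}
For sequences in $\cM$ this is at most $\gamma^{t-s}L$ in absolute value. It is zero if $\eta_i(k)=1$ for some $s\le k<t$.

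\subsection{The potential attached to a spiking sequence.}

For a bi-infinite sequence of patterns $\xi=(\xi(t))_{t\in\Z}$, put
\begin{equation}\label{Series}
P^\xi_i(t)=\sum_{n=0}^{\infty}\gamma^n\Big[\prod_{k=1}^{n}(1-\xi_i(t-k))\Big]\,I_i(\xi(t-n-1)).
\end{equation}
The first $m$ terms add up to the $i$-th coordinate of $F_{\xi(t-1)}\circ\dots\circ F_{\xi(t-m)}(0)$. Hence
\[
P^\xi(t)\in\cM,\qquad P^\xi(t+1)=F_{\xi(t)}(P^\xi(t)).
\]
If $\xi$ has period $q$, so has $P^\xi$. For fixed $\xi$, $i$ and $t$, the number $P_i^\xi(t)$ is a \emph{linear form} in $W_{i1},\dots,W_{iN},\Ie_i$, in which the coefficient of $\Ie_i$ is at least $1$.

\section{Asymptotic dynamics.}\label{SAsym}

\subsection{Counting raster plots.}

\begin{theorem}\label{TFinite}
For every $N$, every $(W,\Ie)$ and every admissible $J$, the points of $\cM$ have only finitely many distinct raster plots, and each of these is eventually periodic.
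\end{theorem}

We need one fact about a single neuron without reset.

\begin{lemma}\label{LOne}
Let $(c(t))_{t\ge0}$ be an eventually periodic real sequence. There is an integer $T$ with the following property. If $u(0)\in J$ and $u(t+1)=\gamma u(t)+c(t)$ for all $t\geq0$, then either $u(t)\ge\theta$ for some $t<T$, or $u(t)<\theta$ for all $t$.
\end{lemma}

\begin{proof}[Proof of theorem \ref{TFinite}]
We argue by induction on $N$. The empty network, $N=0$, has a single raster plot, which is constant. Let $N\ge1$.

\emph{First firing times are bounded.} Delete a neuron $i$. The interval $J$ is admissible for the remaining network, which therefore has finitely many raster plots $\zeta$, all eventually periodic. Each of them defines an eventually periodic current
\[
c(t)=\sum_{j\ne i}W_{ij}\zeta_j(t)+\Ie_i .
\]
Let $T$ be the largest of the integers that lemma \ref{LOne} assigns to these finitely many currents, over all $i$ and $\zeta$.

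Now take $V\in\cM$ and suppose that neuron $i$ first fires at time $\tau$. Up to time $\tau$ the other neurons follow a trajectory of the network without $i$. So $V_i(t+1)=\gamma V_i(t)+c(t)$ for $t<\tau$, where $c$ is one of the currents above, and the lemma gives $\tau<T$. Thus, along any trajectory, a neuron that does not fire before time $T$ never fires.

\emph{The first $T$ patterns determine the raster plot.} Suppose that the trajectories of $V,V'\in\cM$ have the same patterns at all times before some $t\ge T$. If neuron $i$ has fired before time $T$, then $V_i(t)=V'_i(t)$ by (\ref{Diff}). If it has not, it never fires in either trajectory. So the patterns agree at time $t$ too, and hence at all times.

There are therefore at most $2^{NT}$ raster plots. The shifts of the raster plot of $V$ are the raster plots of the points $V(t)\in\cM$. Two of these shifts coincide, so it is eventually periodic.
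\end{proof}

\begin{proof}[Proof of lemma \ref{LOne}]
Let $q\geq1$ and $s\geq 0$ be such that $c(t+q)=c(t)$ for $t\ge s$. The map $u(s)\mapsto u(s+q)$ is affine with slope $\gamma^q<1$. Its fixed point gives a $q$-periodic solution $(p(t))_{t\ge s}$ of the recursion. For any solution with $u(0)\in J$ we have
\[
u(t)-\theta=\big(p(t)-\theta\big)+\gamma^{t-s}x\qquad(t\ge s),
\]
where $x=u(s)-p(s)$ satisfies $|x|\le C$ for a constant $C$ independent of $u(0)$. Choose $t_0>s$ such that $C\gamma^{t_0-s}$ is smaller than each of the finitely many nonzero values of $|p(t)-\theta|$.

For $t\ge t_0$, the sign ($+$, $0$ or $-$) of $u(t)-\theta$ is that of $p(t)-\theta$ when $p(t)\neq\theta$, and that of $\gamma x$ when $p(t)=\theta$. This sign is thus $q$-periodic from time $t_0$ on, and $T=t_0+q$ works.
\end{proof}

\subsection{Generic structure of $\Omega$.}

\begin{theorem}\label{TMain}\leavevmode
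\begin{enumerate}
\item For every $(W,\Ie)$, the map $F$ has a finite Markov partition and $\Omega$ is finite.
\item One has $\dOS>0$ if and only if $\Omega\cap\cS=\emptyset$. In that case $\omega(V)$ is a stable periodic orbit for every $V\in\cM$. So $\Omega$ is a finite union of stable periodic orbits, whose basins partition $\cM$.
\item The parameters for which $\dOS=0$ lie on the countably many hyperplanes
\begin{equation}\label{Hyp}
\big\{(W,\Ie) : P^\xi_i(0)=\theta\big\},\qquad 1\le i\le N,\quad \xi\text{ periodic}.
\end{equation}
In particular they form a non generic set.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Group the points of $\cM$ according to their raster plot. This partition is Markov, and it is finite by theorem \ref{TFinite}. From some time $s$ on, the raster plot of a point $V$ agrees with a periodic bi-infinite sequence $\xi$. By (\ref{Diff}),
\begin{equation}\label{Conv}
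\|V(t)-P^\xi(t)\|\le\gamma^{t-s}L\quad(t\ge s),
\qquad\text{so}\qquad
\omega(V)=\{P^\xi(t):t\in\Z\}.
\end{equation}
This set is finite and only finitely many $\xi$ occur. Hence $\Omega$ is finite.

2. If $\Omega$ meets $\cS$, then $\dOS=0$ by definition. Suppose it does not, and let $r>0$ be the minimum of $|X_i-\theta|$ over all $X\in\Omega$ and all $i$. A point at distance less than $r$ from $X\in\Omega$ has the same pattern as $X$. By (\ref{Conv}), the pattern of $P^\xi(t)$ is therefore $\xi(t)$ for large $t$, and by periodicity for all $t$. So $F(P^\xi(t))=P^\xi(t+1)$, and $\omega(V)$ is a periodic orbit. In particular $F(\Omega)=\Omega$ and $\dOS=r>0$.

If $X\in\Omega$ and $\|Y-X\|<r$, the same map $F_\eta$ acts on $X$ and $Y$, so $\|F(Y)-F(X)\|\le\gamma\|Y-X\|$. By iteration, $Y$ has the raster plot of $X$ and $\|F^t(Y)-F^t(X)\|\le\gamma^t\|Y-X\|$ for all $t\geq0$. This proves stability.

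3. If $\dOS=0$, item 2 gives a point of $\Omega$ with a coordinate equal to $\theta$. By (\ref{Conv}), after a shift of $\xi$, this is one of the equations (\ref{Hyp}). Each equation defines a hyperplane, since its left side is a nonzero linear form. There are countably many periodic sequences, and a hyperplane is a closed set with zero measure and empty interior.
\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item \textbf{Bounded parameters.} In \cite{C} the parameters range over a compact set $\mathcal H$ carrying a probability with a density. The hyperplanes (\ref{Hyp}) have probability zero. They are also nowhere dense in $\mathcal H$ when $\mathcal H$ is the closure of its interior. Some condition of this kind is implicit in \cite{C}, where all parameters can be perturbed.
\item \textbf{Prescribed weights.} For any given $W$, one has $\dOS>0$ as soon as each $\Ie_i$ avoids a countable set.
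\item \textbf{Constrained networks.} Since $\theta>0$, none of the hyperplanes contains the origin. So item 3 also holds inside every linear subspace of parameters. This covers symmetric weights, a prescribed set of absent synapses, and $\Ie=0$.
\end{itemize}

\section{Coding by spiking sequences.}\label{SCoding}

A \emph{global orbit} is a solution $(V(t))_{t\in\Z}$ of (\ref{Dyn}) contained in $\cM$. Let $\cG$ be the set of points that lie on global orbits. A bi-infinite sequence $\xi$ is \emph{legal} if it is compatible with the potentials it generates, that is, if $Z(P_i^\xi(t))=\xi_i(t)$ for all $i$ and $t$.

If $\xi$ is legal, $P^\xi$ is a global orbit with patterns $\xi$. Conversely, a global orbit with patterns $\xi$ equals $P^\xi$, as one sees by letting $s\to-\infty$ in (\ref{Diff}), and so $\xi$ is legal. Thus $\xi\mapsto P^\xi$ is a bijection from legal sequences onto global orbits.\footnote{In \cite{C} global orbits are defined through this series, obtained as the limit of the finite time formula for $V_i(t)$. That limit is (\ref{Series}); the series printed there omits $\Ie_i$ and has an extra factor in the product. We read the compatibility conditions of \cite{C} along the potentials $P^\xi$.}

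\begin{theorem}\label{TCode}
For every $(W,\Ie)$, both $\cG$ and $\bigcap_{t\ge0}F^t(\cM)$ equal the set of periodic points of $F$ in $\cM$, and $\xi\mapsto P^\xi(0)$ is a bijection from the legal sequences onto $\cG$.

If $\dOS>0$, hence for generic parameters, then $\cG=\Omega$. In that case a point of $\Omega$ is determined by its first $n$ patterns as soon as $\gamma^nL<\dOS$, and so $\#\Omega\le2^{Nn}$.
\end{theorem}

\begin{proof}
Periodic points belong to $\cG$, and $\cG\subset\bigcap_tF^t(\cM)$. By theorem \ref{TFinite} there are $s$ and $q\geq1$ such that all raster plots have period $q$ from time $s$ on. Let $X\in\bigcap_tF^t(\cM)$. For any $t\ge s$ we can write $X=V(t)$ with $V\in\cM$. Applying (\ref{Diff}) to $V(\cdot)$ and $V(\cdot+q)$ gives $\|F^q(X)-X\|\le\gamma^{t-s}L$. Hence $F^q(X)=X$, and the three sets coincide. Every global orbit thus has period $q$ and is determined by its point at time $0$, which gives the bijection.

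Let $\dOS>0$. Periodic points always lie in $\Omega$, and theorem \ref{TMain} gives the converse, so $\cG=\Omega$. If $X,Y\in\Omega$ share their first $n$ patterns, then $\|F^n(X)-F^n(Y)\|\le\gamma^nL<\dOS$. By the stability estimate, $F^t(X)-F^t(Y)$ tends to $0$. This difference is periodic in $t$, so $X=Y$.
\end{proof}

The three statements of the introduction are now proved.

\medskip
\noindent\textbf{Remark.} For $\gamma>0$ the least such $n$ is about $\log(\dOS/L)/\log\gamma$. This is the time in \cite[Th.~1]{C} that diverges as $\dOS\to0$. Also, \cite{C} uses $\bigcap_tF^t(\cM)$ as a second description of $\Omega$. By theorem \ref{TCode} this set is always contained in $\Omega$ and generically equal to it, so the generic statements hold for either description.

\section{Discussion.}\label{SDisc}

\subsection{Ghost orbits and the three regimes.}

Following \cite{C}, a trajectory is a \emph{ghost orbit} if some neuron $i$ satisfies $V_i(t)<\theta$ for all $t>0$ and $\limsup_{t\to\infty}V_i(t)=\theta$. Then $\omega(V)$ meets $\cS$, so ghost orbits occur only on the hyperplanes (\ref{Hyp}). They are the only obstruction to periodicity there.

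\begin{proposition}\label{PGhost}
For every $(W,\Ie)$ and every $V\in\cM$, either $\omega(V)$ is a periodic orbit or the trajectory of some $V(s)$ is a ghost orbit.
\end{proposition}

\begin{proof}
Take $s$ and $\xi$, of period $q$, as in (\ref{Conv}). If $\xi$ is legal, $\omega(V)$ is a periodic orbit. Otherwise $Z(P_i^\xi(t))\ne\xi_i(t)$ for some $i$ and $t$. As $k\to\infty$, the numbers $V_i(t+kq)$ tend to $P_i^\xi(t)$ and eventually satisfy $Z(V_i(t+kq))=\xi_i(t)$. This forces $V_i(t+kq)<\theta=P_i^\xi(t)$ for large $k$. If neuron $i$ fired at some time $\ge s$, (\ref{Diff}) would give $V_i=P_i^\xi$ at all later times, a contradiction. So it is silent from time $s$ on, and its potential has upper limit $\theta$.
\end{proof}

With the finiteness of $\Omega$, this contains \cite[Th.~2]{C}, whose hypothesis excludes ghost orbits. The three regimes of \cite[Th.~4]{C} are recovered from the largest coordinate $V^+$ of a point of $\Omega$. If $V^+<\theta$, every $\xi$ in (\ref{Conv}) is zero, so $\Omega=\{\Ie/(1-\gamma)\}$ and $\dOS=\theta-V^+$ (neural death). If $V^+\geq\theta$, then either $\dOS>0$, so that $V^+>\theta$ and theorem \ref{TMain} gives stable periodic orbits, or $\dOS=0$ and proposition \ref{PGhost} describes the dynamics.

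\subsection{Structural stability.}

Genericity can be strengthened to hold on an open set.

\begin{proposition}
Take $J=[V_{min},V_{max}]$. The set of parameters with $\dOS>0$ contains an open dense set of full Lebesgue measure.
\end{proposition}

\begin{proof}
Fix an open ball of parameters. Enlarging $J$ can only decrease $\dOS$, so we may use one interval that is admissible throughout the ball. For a finite word $w$ of patterns, let $E_w$ be the set of parameters in the ball for which some raster plot begins with $w$. That the raster plot of $V\in\cM$ begins with $w$ is a system of affine inequalities in $(V,W,\Ie)$. So $E_w$ is the projection of a convex set. It is therefore convex, and its boundary has zero measure.

Almost every parameter $R$ in the ball avoids all these boundaries and the hyperplanes (\ref{Hyp}). For such an $R$, let $T$ be as in the proof of theorem \ref{TFinite}. All parameters near $R$ have the same initial words of length $T+1$ as $R$. In these words the first $T$ patterns determine the last, and every block of $T+1$ consecutive patterns of a raster plot is such a word. So the set of raster plots is constant near $R$. By (\ref{Conv}) the finitely many points of $\Omega$ then move continuously, and they stay off $\cS$ in a neighbourhood of $R$. The union of these neighbourhoods is open and has full measure in the ball, so it is dense there.
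\end{proof}

\subsection{Scope of the argument.}

It is suggested in \cite{C}, after Th.~4, that infinitely many past patterns may be needed to predict the next one when $\dOS=0$. Theorem \ref{TFinite} shows that, for a given network, a finite number $T$ always suffices.

This number is not locally bounded in the parameters. Take $N=1$, $W=0$, $\gamma>0$ and $V(0)=0$. Then $V(t)=\Ie(1-\gamma^t)/(1-\gamma)$ up to the first spike, whose time diverges as $\Ie$ decreases to $(1-\gamma)\theta$. Our results are thus consistent with the very long transients and periods emphasized in \cite{C}.

Finally, the induction uses discrete time, a reset that erases the potential, and currents that depend only on the present spiking pattern. We make no claim about continuous time, reset by subtraction, or synapses with unbounded memory.

\end{document}
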